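# Nonlinear worst-risk minimization in structural equation models with a random transfer matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider structural equation models (SEMs) with a random transfer matrix, under shifts whose conditional second moments are at most $\gamma$ times those of an observed shift. The regression function of such a system is typically nonlinear, yet its worst risk has only been minimized over linear predictors. We determine how much this restriction can cost. Let $\kappa$ bound the relative condition number of the shift-induced covariate moments across regimes, and let $\rho\le1$ bound the within-regime correlation between the shift-induced residual and covariates. As $\gamma\to\infty$, nonlinear predictors gain at most a bounded amount if $\kappa\rho^2\le3$. Otherwise they can reduce the worst risk by the factor $\cos^2(\arcsin\rho-\arcsin\sqrt{3/\kappa})$, and no further. Neither the threshold nor the factor involves the dimension or the number of regimes. If $\kappa\rho^2<3$ and the shift has full rank, then under boundedness conditions the linear worst-risk minimizer is exactly and uniquely minimax among all measurable predictors for all large $\gamma$, without any Gaussian assumption. For finitely many regimes we also express the growth rate of the minimal risk as a semidefinite program over pairs of regimes.

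## 1 Introduction

Guarantees for prediction in unseen environments are often derived from a system
$$\begin{bmatrix}Y^A\\X^A\end{bmatrix}=B\begin{bmatrix}Y^A\\X^A\end{bmatrix}+\epsilon+A,\tag{1}$$
with target $Y^A$, covariates $X^A$, noise $\epsilon$ and shift $A$. For deterministic $B$, Rothenhäusler et al. (2021), Kania and Wit (2022) and Shen et al. (2023) find the linear predictor with the smallest worst risk. Kennerberg and Wit (2023a,b) let $B$ be random and allow shifts on the target. Their minimizer is again taken over linear predictors, as is that of Berarducci et al. (2026).

A random $B$ raises a new question. The covariates carry information about the value of $B$, which we call the *regime*, and a nonlinear predictor can adapt its coefficients accordingly. Does this advantage survive the worst shift?

The classical argument for linear minimaxity exhibits a least favourable Gaussian law. It fails here, because Gaussian shifts produce Gaussian mixtures. Christiansen et al. (2022) and Kühne et al. (2026) prove worst-case optimality in nonlinear classes, but for interventions that leave a fixed mechanism of the target intact. Bitar et al. (2010) study linear minimax estimation for Gaussian mixtures with known components and unknown weights, whereas our weights are fixed and our components vary. Closest in spirit are Akyol et al. (2012, 2013), who characterize when a matching additive noise forces the optimal estimator to be linear. Their channel has no hidden regime.

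In this paper we answer the question in three ways. First, Theorem 1 gives the sharp bound on the gain from nonlinearity, for an arbitrary law of $B$. Secondly, Theorem 2 shows that below a sharp threshold the gain is exactly zero for strong shifts. Thirdly, Theorem 3 computes the first-order minimal risk of any model with finitely many regimes.

Section 2 introduces the model. Section 3 contains the three theorems, and shows that the threshold disappears if the shift must be independent of $B$. Section 4 is a discussion. The constructions of unfavourable shifts are deferred to section 5.

## 2 Risk minimization over measurable predictors

Let $B$ be a random $(p+1)\times(p+1)$ matrix for which $M=(I-B)^{-1}$ exists a.s., and suppose $\mathbb E[\epsilon\mid B]=0$. The solution of (1) is $Z^A=(Y^A,X^A)=M(\epsilon+A)$. The observational environment is $Z^O=M\epsilon$. Subscripts $Y$ and $X$ denote the first coordinate and the last $p$ coordinates of a vector, and the corresponding blocks of a matrix.

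Given observed shifts $A_1,\dots,A_k$ and a unit vector $w$ of weights, let $A_w=\sum_iw_iA_i$ and $S=\mathbb E[A_wA_w^T\mid B]$. The shift space $C^\gamma_w$ consists of all $A$, defined on an extension of the probability space, that are conditionally independent of $\epsilon$ given $B$ and satisfy
$$\mathbb E[AA^T\mid B]\preceq\gamma S\quad\text{a.s.}\tag{2}$$
We write
$$N=\mathbb E[Z^O(Z^O)^T\mid B],\qquad K=MSM^T,\qquad G=K_{XX}.$$
Throughout we assume that $N$ and $K$ are integrable and that $G\succ0$ a.s. Note that (2) is equivalent to $\mathbb E[(MA)(MA)^T\mid B]\preceq\gamma K$.

#### A short discussion regarding the shift space

Condition (2) is the defining inequality of Kennerberg and Wit (2023a). They introduce test shifts as independent of $B$, and impose this in their Proposition 1(3). However, their Proposition 1(2) and their extremal shift $\sqrt\gamma A_w$ allow dependence on $B$. We follow the conditional definition, and return to independent shifts in section 3.4.

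### 2.1 The linear worst risk and the type of a model

For a Borel function $f:\mathbb R^p\to\mathbb R$ let
$$R_A(f)=\mathbb E[(Y^A-f(X^A))^2],\qquad W_\gamma(f)=\sup_{A\in C_w^\gamma}R_A(f).$$
We identify $\beta\in\mathbb R^p$ with $x\mapsto\beta^Tx$ and put $v_\beta=(1,-\beta)\in\mathbb R^{p+1}$. The cross term between shift and noise vanishes, and (2) can hold with equality. Hence
$$W_\gamma(\beta)=v_\beta^T\,\mathbb E[N+\gamma K]\,v_\beta.\tag{3}$$
For conditionally orthogonal observed shifts this is the decomposition $R_O+\gamma(\sum_iw_i^2R_{A_i}-R_O)$ of Kennerberg and Wit (2023a). We denote the minimizer of (3) by $\beta_\gamma$; in their parametrization it has index $2\gamma-1$.

**Definition 1** (Minimal risks). $L(\gamma)=W_\gamma(\beta_\gamma)$ and $V(\gamma)=\inf_fW_\gamma(f)$, the infimum being over all Borel functions.

For $P\succeq0$ let $\Lambda(P)=\min_\beta v_\beta^TPv_\beta$. Put $\ell=\Lambda(\mathbb EK)$ and let $\beta_\infty$ be the corresponding minimizer. By (3),
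$$\gamma\ell\le L(\gamma)\le R_O(\beta_\infty)+\gamma\ell.\tag{4}$$
In the coordinates $(y-\beta_\infty^Tx,\,x)$ the matrix $K$ becomes
$$\begin{bmatrix}\tau&g^T\\g&G\end{bmatrix},\qquad \tau=v_{\beta_\infty}^TKv_{\beta_\infty},\quad g=(Kv_{\beta_\infty})_X.\tag{5}$$
We have $\mathbb E\tau=\ell$, $\mathbb Eg=0$ and $\tau-g^TG^{-1}g=\Lambda(K)\ge0$. For $\Gamma\succ0$, let $\operatorname{cond}_\Gamma(G)$ be the ratio of the largest to the smallest eigenvalue of $\Gamma^{-1/2}G\Gamma^{-1/2}$.

**Definition 2** (Type). Let $\kappa\ge1$ and $0\le\rho\le1$. The model is of type $(\kappa,\rho)$ if, for some deterministic $\Gamma\succ0$,
$$\operatorname{cond}_\Gamma(G)\le\kappa\quad\text{and}\quad g^TG^{-1}g\le\rho^2\tau\qquad\text{a.s.}$$

The choice $\rho=1$ is always allowed. It places no restriction on how the dependence of the target on the covariates varies between regimes.

## 3 Optimality of the linear minimizer

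### 3.1 A sharp bound on the gain from nonlinearity

Define
$$\Psi(\kappa,\rho)=\begin{cases}1,&\kappa\rho^2\le3,\\[2pt] \cos^2\!\big(\arcsin\rho-\arcsin\sqrt{3/\kappa}\big),&\kappa\rho^2>3.\end{cases}$$
In particular $\Psi(\kappa,1)=\min(1,3/\kappa)$. We prove the second claim of the next theorem here and the first in section 5.2.

**Theorem 1.** Write $\Psi=\Psi(\kappa,\rho)$.

1. In every model of type $(\kappa,\rho)$, for every Borel $f$ and every $\gamma\ge0$,
$$W_\gamma(f)\ge R_O(f)+\gamma\,\Psi\,\ell.$$
Consequently $V(\gamma)\le L(\gamma)\le V(\gamma)/\Psi+R_O(\beta_\infty)$.
2. If $\kappa\rho^2>3$, there is a model of type $(\kappa,\rho)$ with $p=2$, three regimes and Gaussian noise in which $V(\gamma)\le\Psi L(\gamma)$ for all $\gamma$, and $V(\gamma)/L(\gamma)\to\Psi$ as $\gamma\to\infty$.

*Proof of the second claim.* Let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^2$ with sum zero. Put $G_l=I+(\kappa-1)e_le_l^T$ and $s=\sqrt{\kappa(1-\rho^2)}/\rho$. Take three equally likely regimes
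$$X=(I-G_l^{-1/2})X+\epsilon_X+A_X,\qquad Y=e_l^TX+\epsilon_Y+A_Y,$$
with $S=\operatorname{diag}(s^2,1,1)$ and $\epsilon\sim\mathcal N(0,S)$ independent of $B$. Then $N=K$, and in regime $l$ we have $G=G_l$, $K_{XY}=\kappa e_l$ and $K_{YY}=\kappa+s^2$. Hence $\beta_\infty=0$, $\tau=\ell=\kappa/\rho^2$ and $g^TG^{-1}g=\kappa$. So the model is of type $(\kappa,\rho)$, and $L(\gamma)=(1+\gamma)\ell$.

For $t\ge0$ consider
$$f(x)=-2t\,\operatorname{median}(e_1^Tx,\,e_2^Tx,\,e_3^Tx).$$
Let $n_l$ be a unit vector orthogonal to $e_l$. The two vectors $e_j$ with $j\ne l$ are $-\frac12e_l\pm\frac{\sqrt3}2n_l$. The median of three numbers lies between any two of them, so $|f(x)-te_l^Tx|\le\sqrt3\,t\,|n_l^Tx|$. Minkowski's inequality in each regime gives
$$W_\gamma(f)\le(1+\gamma)\Big(\sqrt{s^2+\kappa(1-t)^2}+\sqrt3\,t\Big)^2.$$
Let $\phi=\arcsin\rho$ and $\psi=\arcsin\sqrt{3/\kappa}<\phi$, so that $s=\sqrt\ell\cos\phi$ and $\sqrt\kappa=\sqrt\ell\sin\phi$. For $t=1-\cot\phi\tan\psi>0$ the expression in the large parentheses equals
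$$s\cos\psi+\sqrt\kappa\sin\psi=\sqrt\ell\cos(\phi-\psi).$$
Thus $V(\gamma)\le\Psi L(\gamma)$. The limit follows from the first claim. ∎

### 3.2 Exact optimality below the threshold

For $\kappa\rho^2\le3$, Theorem 1 leaves room for a bounded gain. The next theorem removes it when the target is also shifted. The proof is in section 5.3.

**Theorem 2.** Suppose the model is of type $(\kappa,\rho)$ with $\kappa\rho^2<3$, that $K$ is invertible, and that $K$, $K^{-1}$ and $N$ are essentially bounded. Then there is $\gamma_0<\infty$ such that
$$V(\gamma)=L(\gamma)\qquad\text{for all }\gamma\ge\gamma_0.$$
For these $\gamma$, every minimizer of $W_\gamma$ equals $\beta_\gamma^Tx$ for Lebesgue-almost every $x$.

**Remark 1.** Inequality (8) below is an explicit sufficient condition on $\gamma$. The constant 3 cannot be increased, since for $\rho<1$ the models of Theorem 1(2) meet all the other hypotheses. Some lower bound on $\gamma$ is needed, since the optimal predictor at $\gamma=0$ is $\mathbb E[Y^O\mid X^O]$.

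The following corollary shows that the transfer matrix may fluctuate by about 27 percent in operator norm, in any dimension and with any law.

**Corollary 1.** Suppose $S\succ0$ is deterministic and $N$ is bounded. Suppose that for a deterministic $B_0$ with $I-B_0$ invertible,
$$\big\|S^{-1/2}(B-B_0)(I-B_0)^{-1}S^{1/2}\big\|\le c<2-\sqrt3\quad\text{a.s.}$$
Then the conclusion of Theorem 2 holds.

*Proof.* Let $E$ be the matrix inside the norm, $M_0=(I-B_0)^{-1}$ and $K_0=M_0SM_0^T$. Then $MS^{1/2}=M_0S^{1/2}(I-E)^{-1}$, so
$$(1+c)^{-2}K_0\preceq K\preceq(1-c)^{-2}K_0.$$
Take $\Gamma=(K_0)_{XX}$, $\rho=1$ and $\kappa=(1+c)^2/(1-c)^2<3$. ∎

### 3.3 A worst-risk decomposition over pairs of regimes

Suppose now that $B$ takes $m$ values with probabilities $\pi_l>0$. Let $K_l$ and $N_l$ be the corresponding values of $K$ and $N$.

**Theorem 3.** The limit of $V(\gamma)/\gamma$ as $\gamma\to\infty$ exists and equals both
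$$\inf\Big\{\sum_l\pi_l\operatorname{tr}(Q_lK_l):\ Q_l\succeq v_{\beta_{lj}}v_{\beta_{lj}}^T,\ \ \beta_{lj}=\beta_{jl}\in\mathbb R^p\ \text{ for all }l,j\Big\}\tag{6}$$
and
$$\max\Big\{\frac12\sum_{l,j}\Lambda(P_{lj}+P_{jl}):\ P_{lj}\succeq0,\ \ \sum_jP_{lj}=\pi_lK_l\ \text{ for all }l\Big\}.\tag{7}$$
For any feasible point of (6), the predictor $f(x)=\max_l\min_j\beta_{lj}^Tx$ satisfies
$$W_\gamma(f)\le\sum_l\pi_l\operatorname{tr}\big(Q_l(N_l+\gamma K_l)\big).$$

*Proof of the upper bound and of duality.* Fix $l$. For every $i$ we have $\min_j\beta_{ij}^Tx\le\beta_{il}^Tx=\beta_{li}^Tx$. Hence
$$\min_j\beta_{lj}^Tx\le f(x)\le\max_j\beta_{lj}^Tx.$$
For $z=(y,x)$ it follows that $(y-f(x))^2\le\max_j(v_{\beta_{lj}}^Tz)^2\le z^TQ_lz$. Taking expectations in regime $l$ and summing proves the last claim. Thus $\limsup V(\gamma)/\gamma$ is at most (6).

Problem (6) is convex, strictly feasible and bounded below. It therefore has the same value as its Lagrange dual, and the dual is attained (Boyd and Vandenberghe, 2004, section 5.9). With multipliers $P_{lj}\succeq0$, the Lagrangian is
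$$\sum_l\operatorname{tr}\Big(Q_l\Big(\pi_lK_l-\sum_jP_{lj}\Big)\Big)+\sum_{l,j}v_{\beta_{lj}}^TP_{lj}v_{\beta_{lj}}.$$
Minimizing over $Q_l$ and $\beta_{lj}=\beta_{jl}$ gives (7). The matching lower bound on $V(\gamma)$ is proved in section 5.4. ∎

**Remark 2.** For $m=2$, the choice $P_{12}=\pi_1K_1$, $P_{21}=\pi_2K_2$ in (7) shows that the limit is $\ell$. For $p=1$ we may take $\kappa=1$. Hence three regimes and two covariates, as in Theorem 1(2), are the fewest that permit a gain of order $\gamma$.

### 3.4 Shifts that are independent of the transfer matrix

When $S$ is deterministic, (3) is attained by a shift independent of $(B,\epsilon)$. The two readings of the shift space then agree on linear predictors. They differ on nonlinear ones.

**Proposition 1.** For every $\kappa>1$ there is a model of type $(\kappa,1)$, with $S$ deterministic and $K,K^{-1},N$ bounded, with the following property. For some $f$ and some $c<1$, we have $R_A(f)\le cL(\gamma)$ for all $\gamma$ and all $A\in C^\gamma_w$ that are independent of $(B,\epsilon)$.

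*Proof.* Let $0<t<1$ and let $\theta$ be uniform on $\{-t,0,t\}$. Put $h(\pm t)=1$, $h(0)=-2$ and $s=(1-\cos t)/6$. Take $S=\operatorname{diag}(s^2,1,1)$ and $\epsilon\sim\mathcal N(0,S)$ independent of $\theta$. Writing $\epsilon+A=(a_0,a_1,a_2)$, let
$$X_1=a_1,\qquad X_2=\theta X_1+a_2,\qquad Y=h(\theta)X_1+a_0.$$
As $t\to0$ we have $G\to I$, so the model is of type $(\kappa,1)$ for small $t$. Since $\mathbb Eh(\theta)=\mathbb E[\theta h(\theta)]=0$, we get $\beta_\gamma=0$ and $L(\gamma)=(1+\gamma)(2+s^2)$.

Let $f(x)=-sx_1\cos(x_2/x_1)$, with $f=0$ when $x_1=0$. Averaging over $\theta$ with $(a_0,a_1,a_2)$ fixed,
$$a_1\mathbb E_\theta[h(\theta)f(X)]=4s^2a_1^2\cos(a_2/a_1)\ge4s^2a_1^2-2s^2a_2^2.$$
Using $|f(X)|\le s|a_1|$ and $2s|a_0a_1|\le a_0^2+s^2a_1^2$, we obtain
$$\mathbb E_\theta(Y-f(X))^2\le2a_0^2+(2-6s^2)a_1^2+4s^2a_2^2.$$
All three coefficients are positive, so $R_A(f)\le2(1+\gamma)$. ∎

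## 4 Discussion

We have seen that a shift can neutralize what the covariates reveal about the regime, provided that $\kappa\rho^2<3$. Under Theorem 2, every $\beta$ satisfies
$$W_\gamma(\beta)-V(\gamma)=(\beta-\beta_\gamma)^T\,\mathbb E[N_{XX}+\gamma G]\,(\beta-\beta_\gamma).$$
A consistent plug-in estimator of $\beta_\gamma$, computed from Gram matrices alone, therefore attains in the limit the worst risk of an oracle that knows the law of $(B,\epsilon)$ and may use any predictor.

The type is a structural assumption, and we do not estimate it. We have not settled exact optimality at $\kappa\rho^2=3$ or for singular $K$, where Theorem 1 still applies. For shifts independent of $B$, Proposition 1 rules out any threshold above $\kappa=1$, but the sharp analogue of $\Psi$ remains open.

## 5 Additional proofs

### 5.1 Auxiliary lemmas

In Lemmas 1 and 3, $J$ is a random regime with $\mathbb P(J=l)=\pi_l>0$ for $1\le l\le m$. The first lemma draws a partner regime $J'$ and balances the two against each other. Comparing two hypotheses at a time is a standard source of lower bounds; see Kjellqvist (2023) for its use in multiple-model estimation. We write $\{J,J'\}$ for the unordered pair.

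**Lemma 1.** Let $t_{lj}\ge0$ and $u_{lj}=-u_{jl}\in\mathbb R^p$, with $u_{lj}=0$ whenever $t_{lj}=0$. There are finitely valued random variables $J'\in\{1,\dots,m\}$, $T\in\mathbb R$ and $U\in\mathbb R^p$ such that:

- (a) $\mathbb E[(T,U)(T,U)^T1_{J=l,J'=j}]=(t_{lj},u_{lj})(t_{lj},u_{lj})^T/t_{lj}$, read as zero if $t_{lj}=0$;
- (b) $(T,U)$ is centred given $(J,J')$, and $\mathbb E[T\mid U,\{J,J'\}]=0$;
- (c) $\mathbb P(J'=J,\,U=0\mid J)\ge1/2$.

*Proof.* Choose $\eta>0$ with $\sum_{j:t_{lj}>0}\eta/t_{lj}\le\pi_l/2$ for all $l$. Whenever $t_{lj}>0$, give probability $\eta/(2t_{lj})$ to each of the two outcomes
$$J=l,\quad J'=j,\quad (T,U)=\pm\eta^{-1/2}(t_{lj},u_{lj}).$$
On the rest of $\{J=l\}$ set $J'=l$ and $(T,U)=0$.

Only the second part of (b) needs checking. The outcome $(l,j,\pm)$ contributes $\pm\sqrt\eta/2$ to the mean of $T$. If $u_{lj}=0$, it cancels with $(l,j,\mp)$. Otherwise $t_{jl}>0$, and it cancels with $(j,l,\mp)$. In both cases the two outcomes have the same $U$ and the same unordered pair. ∎

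The constant 3 comes from the next lemma. Its proof is the first-variation argument behind the $120^\circ$ rule for shortest networks (see Lawlor and Morgan, 1994).

**Lemma 2.** If $h_1,\dots,h_m\in\mathbb R^p$ sum to zero, there are $u_{lj}=-u_{jl}$ such that, for all $l,j,i$,
$$\sum_ju_{lj}=h_l\qquad\text{and}\qquad u_{lj}^Tu_{li}\ge\tfrac12\|u_{lj}\|\,\|u_{li}\|.$$

*Proof.* The antisymmetric arrays with these row sums form an affine space, which contains $(h_l-h_j)/m$. Choose one that minimizes $\sum_{l<j}\|u_{lj}\|$.

Suppose $j\ne i$ and that $u_{lj}$ and $u_{li}$ are nonzero, with unit directions $e$ and $e'$. Then $l,j,i$ are distinct. Put $d=e'-e$. Add $\delta d$ to $u_{lj},u_{ji},u_{il}$ and subtract it from the transposed entries. The row sums are unchanged. As $\delta\downarrow0$, the objective changes by at most
$$\delta(e-e')^Td+\delta\|d\|+O(\delta^2)=\delta(\|d\|-\|d\|^2)+O(\delta^2).$$
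Minimality forces $\|d\|\le1$, that is, $e^Te'\ge1/2$. ∎

**Lemma 3.** Let $G_l\succ0$, $g_l\in\mathbb R^p$ and $\tau_l\in\mathbb R$ satisfy $\sum_l\pi_lg_l=0$ and
$$\max\big(1,\tfrac13\operatorname{cond}_\Gamma(G_l)\big)\,g_l^TG_l^{-1}g_l\le\tau_l\quad\text{for all }l.$$
Then there are finitely valued $J',T,U$ satisfying (b) and (c) of Lemma 1, with
$$\mathbb E[T^2\mid J=l]=\tau_l,\qquad\mathbb E[TU\mid J=l]=g_l,\qquad\mathbb E[UU^T\mid J=l]\preceq G_l.$$

*Proof.* After a linear change of coordinates we may take $\Gamma=I$. Apply Lemma 2 to $h_l=\pi_lg_l$, and fix $l$.

Let $a$ be the smallest eigenvalue of $G_l$, and obtain $H$ from $G_l$ by truncating the eigenvalues at $3a$. Then
$$H\preceq G_l\preceq\max\big(1,\tfrac13\operatorname{cond}_I(G_l)\big)H,$$
so $g_l^TH^{-1}g_l\le\tau_l$. For unit vectors with $e^Te'\ge1/2$, polarization gives
$$4e^TH^{-1}e'\ge\frac{\|e+e'\|^2}{3a}-\frac{\|e-e'\|^2}{a}\ge0.$$
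Therefore $c_{ji}:=u_{lj}^T(\pi_lH)^{-1}u_{li}\ge0$ for all $j,i$.

For $j\ne l$ put $t_{lj}=\sum_ic_{ji}$, which is positive exactly when $u_{lj}\neq0$. As in the Schur test, nonnegativity gives
$$\sum_{j,i}x_jx_ic_{ji}\le\sum_{j\neq l}t_{lj}x_j^2\quad\text{for all real }x_j.$$
So the matrix with columns $(\pi_lH)^{-1/2}u_{lj}/\sqrt{t_{lj}}$, taken over $u_{lj}\ne0$, has norm at most one. Equivalently,
$$\sum_{j:u_{lj}\ne0}u_{lj}u_{lj}^T/t_{lj}\preceq\pi_lH\preceq\pi_lG_l.$$
Finally $\sum_{j\ne l}t_{lj}=\pi_lg_l^TH^{-1}g_l\le\pi_l\tau_l$. Choose $t_{ll}\ge0$ so that $\sum_jt_{lj}=\pi_l\tau_l$, and apply Lemma 1. ∎

The next lemma separates the shift from the noise by making the shift rare and large.

**Lemma 4.** Suppose $B$ takes finitely many values. Let $D\in\mathbb R^{p+1}$ be bounded and conditionally independent of $\epsilon$ given $B$, with $\mathbb E[DD^T\mid B]\preceq K$. Then for every Borel $f$,
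$$W_\gamma(f)\ge R_O(f)+\gamma\,\mathbb E\operatorname{Var}(D_Y\mid D_X).$$

*Proof.* Let $F=\begin{bmatrix}K_{YX}G^{-1}\\I\end{bmatrix}$, so that $FGF^T\preceq K$. Take $\delta\in(0,1)$ with $G\succeq\delta I$ and $\gamma\delta^4<1$. Let $\xi\sim\mathcal N(0,I_p)$ and $\chi\sim\text{Bernoulli}(\gamma\delta^4)$ be independent of each other and of everything else. Define $A$ by
$$MA=\chi\,\delta^{-2}\big(\sqrt{1-\delta}\,D+\delta F\xi\big).$$
Since $\delta^2FF^T\preceq\delta K$, we have $A\in C^\gamma_w$.

On $\{\chi=1\}$, the vector $X^A$ is a function of $O_\delta=(D_X,\,\xi+\delta X^O)$, and $\delta^2Y^A$ equals
$$Y_\delta=\sqrt{1-\delta}\,D_Y+\delta(F\xi)_Y+\delta^2Y^O.$$
Hence
$$R_A(f)\ge(1-\gamma\delta^4)R_O(f)+\gamma\,\mathbb E\operatorname{Var}(Y_\delta\mid O_\delta).$$
As $\delta\to0$ we have $Y_\delta\to D_Y$ in $L^2$. It remains to show that $T=D_Y-\mathbb E[D_Y\mid D_X]$ satisfies $\mathbb E[T\mid O_\delta]\to0$ in $L^2$.

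Write $\mathbb E[T\mid O_\delta]=\varphi_\delta(O_\delta)$ with $|\varphi_\delta|\le\|T\|_\infty$. The laws of $(D,\xi+\delta X^O)$ and $(D,\xi)$ are at total variation distance at most $\delta\,\mathbb E\|X^O\|$. Therefore
$$\mathbb E[\varphi_\delta(O_\delta)^2]=\mathbb E[T\varphi_\delta(O_\delta)]=\mathbb E[T\varphi_\delta(D_X,\xi)]+O(\delta)=O(\delta).\qquad∎$$

The last lemma reduces a general law of $B$ to finitely many regimes. Fix Borel versions of $S$ and of the conditional law of $\epsilon$. Fix also a Borel set $\mathcal B$ of full measure on which the almost sure hypotheses in use hold everywhere. A *finite submodel* keeps these versions and replaces the law of $B$ by a finitely supported law on $\mathcal B$.

**Lemma 5.** Fix $f$ and $\gamma$. Let $h:\mathcal B\to\mathbb R^p$ and $\varphi:\mathcal B\to[0,\infty]$ be Borel, with $\mathbb Eh(B)=0$. If $W_\gamma(f)\ge\mathbb E\varphi(B)$ holds in every finite submodel in which $h(B)$ is centred, then it holds in the original model.

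*Proof.* Let $r(\theta,\mu)$ be the risk of $f$ in regime $\theta$ under the shift law $\mu$. Let $\Phi(\theta)$ be its supremum over all $\mu$ with second moment $\preceq\gamma S(\theta)$. Both $r$ and the set of feasible pairs $(\theta,\mu)$ are Borel.

We use the following selection theorem (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). For an extended-real Borel function on a Borel subset of a product of Polish spaces, the supremum over the second coordinate is universally measurable, and is approached arbitrarily closely by universally measurable selections. Such a selection is a.s. equal to a Borel kernel, so it defines a shift. Thus $W_\gamma(f)=\mathbb E\Phi(B)$, both in the original model and in every finite submodel.

Let $B_1,B_2,\dots$ be independent copies of $B$, put $h_i=h(B_i)$, and use the convention $0/0=0$. The matrix $\mathbb E[h_1h_1^T/\|h_1\|]$ is invertible on the span of the support of $h_1$. By the law of large numbers, a.s. for large $m$ there is $\lambda_m$ in this span with
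$$\sum_{i\le m}\frac{h_ih_i^T}{\|h_i\|}\,\lambda_m=\sum_{i\le m}h_i,\qquad\lambda_m\to0.$$
Give $B_i$ probability $\pi_i$ proportional to $1-\lambda_m^Th_i/\|h_i\|$, merging repeated values. Then $\sum_i\pi_ih_i=0$, so by hypothesis
$$\sum_i\pi_i\Phi(B_i)\ge\sum_i\pi_i\varphi(B_i).$$
Since $m\pi_i\to1$ uniformly in $i\le m$, the law of large numbers for nonnegative variables gives $\mathbb E\Phi(B)\ge\mathbb E\varphi(B)$. ∎

In the remaining proofs $J$ labels the value of $B$ in a finite model. All auxiliary variables are drawn conditionally independently of $\epsilon$ given $J$.

### 5.2 Proof of part 1 of Theorem 1

**Step 1**: Reduce to a finite problem without noise.

Apply Lemma 5 with $h=g$ and $\varphi=\mathbb E[(Y^O-f(X^O))^2\mid B]+\gamma\Psi\tau$. We may then assume that there are finitely many regimes and that $\sum_l\pi_lg_l=0$. By Lemma 4 it suffices to find a bounded $D$ with
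$$\mathbb E[DD^T\mid B]\preceq K,\qquad\mathbb E\operatorname{Var}(D_Y\mid D_X)\ge\Psi\sum_l\pi_l\tau_l.$$

**Step 2**: The case $\kappa\rho^2\le3$.

Here $\max(1,\kappa/3)\rho^2\le1$, so Lemma 3 applies to $(\tau_l,g_l,G_l)$. Let $D=(T+\beta_\infty^TU,\,U)$. The moment bound follows from (5). Since $\mathbb E[T\mid U]=0$, we get $\mathbb E\operatorname{Var}(D_Y\mid D_X)=\mathbb ET^2=\sum_l\pi_l\tau_l$.

**Step 3**: The case $\kappa\rho^2>3$.

Put $\alpha=\sqrt{3/\kappa}/\rho<1$. Lemma 3 applies to $(\tau_l,\alpha g_l,G_l)$ and gives $(T,U)$. Choose $\rho_l\in[0,\rho]$ with $g_l^TG_l^{-1}g_l=\rho_l^2\tau_l$. On $\{J=l\}$ define
$$T'=a_lT+(1-\alpha a_l)\,g_l^TG_l^{-1}U,\qquad a_l=\sqrt{\frac{1-\rho_l^2}{1-\alpha^2\rho_l^2}}.$$
Congruence by the linear map $(T,U)\mapsto(T',U)$ sends
$$\begin{bmatrix}\tau_l&\alpha g_l^T\\\alpha g_l&G_l\end{bmatrix}\quad\text{to}\quad\begin{bmatrix}\tau_l&g_l^T\\g_l&G_l\end{bmatrix}.$$
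The first matrix dominates the conditional second moment of $(T,U)$. Hence $D=(T'+\beta_\infty^TU,\,U)$ satisfies the moment bound. Moreover,
$$\mathbb E[TT'\mid J=l]=\tau_l\Big(\alpha\rho_l^2+\sqrt{(1-\rho_l^2)(1-\alpha^2\rho_l^2)}\Big)=\tau_l\cos\big(\arcsin\rho_l-\arcsin(\alpha\rho_l)\big).$$
The function $x\mapsto\arcsin x-\arcsin(\alpha x)$ is increasing on $[0,1]$, with values in $[0,\pi/2]$. Therefore $\mathbb E[TT']\ge\sqrt\Psi\,\mathbb ET^2$. Since $\mathbb E[T\mid U]=0$, the Cauchy–Schwarz inequality gives
$$\Psi(\mathbb ET^2)^2\le\big(\mathbb E\big[T(T'-\mathbb E[T'\mid U])\big]\big)^2\le\mathbb ET^2\cdot\mathbb E\operatorname{Var}(D_Y\mid D_X).$$
As $\mathbb ET^2=\sum_l\pi_l\tau_l$, this is the required bound. The consequence for $L(\gamma)$ follows from (4). ∎

### 5.3 Proof of Theorem 2

**Step 1**: Choose $\gamma_0$.

Take $\lambda>0$ with $N_{XX}\preceq\lambda I$ a.s. Write $v=v_{\beta_\gamma}$ and define
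$$\tilde\tau=v^T(\gamma K-N)v,\qquad\tilde g=\big((\gamma K+N)v\big)_X,\qquad\tilde G=\gamma G-4\lambda I.$$
The normal equations for (3) say that $\mathbb E\tilde g=0$. We prove the conclusion for every $\gamma$ such that, a.s.,
$$\tilde G\succ0\quad\text{and}\quad\max\big(1,\tfrac13\operatorname{cond}_\Gamma(\tilde G)\big)\,\tilde g^T\tilde G^{-1}\tilde g\le\tilde\tau.\tag{8}$$

This holds for all large $\gamma$. Indeed, $\tau$ is bounded, and $\tau-g^TG^{-1}g=\Lambda(K)\ge\lambda_{\min}(K)$ is bounded away from zero. Together with $\kappa\rho^2<3$, this bounds
$$\max\big(1,\tfrac13\operatorname{cond}_\Gamma(G)\big)\,g^TG^{-1}g/\tau$$
by a constant less than one. Moreover $G^{-1}$ is bounded and $\beta_\gamma\to\beta_\infty$, and so $\gamma^{-1}(\tilde\tau,\tilde g,\tilde G)\to(\tau,g,G)$ uniformly outside a null set.

**Step 2**: Construct the shift in a finite submodel.

Consider a finite submodel in which $\tilde g$ is centred, keeping $v$ as above. By (8), Lemma 3 applies to $(\tilde\tau_l,\tilde g_l,\tilde G_l)$ and gives $(J',T,U)$.

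We hide the noise behind independent copies of itself. For a single regime, a device of this kind appears in Akyol et al. (2012). Put $Z_0=Z^O$. Given $(J,J',T,U,Z_0)$, draw independently:

- $Z_1$ from the law of $Z^O$ in regime $J$;
- $Z_2$ and $Z_3$ from the law of $Z^O$ in regime $J'$;
- $\xi\sim\mathcal N(0,\lambda I_p)$.

Let $X_i=(Z_i)_X$, and define $D=MA$ by
$$v^TD=T-v^TZ_1,\qquad D_X=U+X_1+X_2+X_3+\xi.$$
The added variables are conditionally centred, so
$$\begin{aligned}
\mathbb E[(v^TD)^2\mid B]&=\tilde\tau+v^TNv=\gamma v^TKv,\\
\mathbb E[(v^TD)D_X\mid B]&=\tilde g-(Nv)_X=\gamma(Kv)_X,\\
\mathbb E[D_XD_X^T\mid B]&\preceq\tilde G+4\lambda I=\gamma G.
\end{aligned}$$
In the coordinates $(v^Tz,z_X)$ these relations give $\mathbb E[DD^T\mid B]\preceq\gamma K$. Hence $A\in C^\gamma_w$.

**Step 3**: The regression function under this shift is linear.

With $\Xi=X_0+X_1+X_2+X_3+\xi$ we have
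$$Y^A-\beta_\gamma^TX^A=T+v^T(Z_0-Z_1),\qquad X^A=U+\Xi.$$
Exchanging $Z_0$ and $Z_1$ preserves the joint law and fixes $X^A$. So $\mathbb E[v^T(Z_0-Z_1)\mid X^A]=0$.

The sum $\Xi$ contains two noise terms from regime $J$ and two from regime $J'$. Its conditional law given $(J,J',T,U)$ therefore depends only on the unordered pair $\{J,J'\}$. By Lemma 1(b),
$$\mathbb E[T\mid U,\{J,J'\},\Xi]=\mathbb E[T\mid U,\{J,J'\}]=0.$$
Consequently $\mathbb E[Y^A\mid X^A]=\beta_\gamma^TX^A$.

**Step 4**: Bound the risk and return to the original model.

Let $q(\theta)=\mathbb E[(f(\Xi_\theta)-\beta_\gamma^T\Xi_\theta)^2]$, where $\Xi_\theta$ is the sum of $\xi$ and four independent copies of $X^O$ in regime $\theta$. By Step 3 and Lemma 1(c),
$$R_A(f)=\mathbb E[\tilde\tau+2v^TNv]+\mathbb E\big[(f(X^A)-\beta_\gamma^TX^A)^2\big]\ge\mathbb E\big[v^T(N+\gamma K)v+\tfrac12q(B)\big].$$
Lemma 5 with $h=\tilde g$ transfers this bound to the original model:
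$$W_\gamma(f)\ge L(\gamma)+\tfrac12\mathbb Eq(B).$$
Thus $V(\gamma)=L(\gamma)$. Each $\Xi_\theta$ has an everywhere positive density, so $\mathbb Eq(B)>0$ unless $f(x)=\beta_\gamma^Tx$ almost everywhere. ∎

### 5.4 Proof of the lower bound in Theorem 3

Let $(P_{lj})$ be feasible in (7). Choose $\beta_{lj}=\beta_{jl}$ attaining $\Lambda(P_{lj}+P_{jl})$, and put
$$v_{lj}=v_{\beta_{lj}},\qquad t_{lj}=v_{lj}^TP_{lj}v_{lj},\qquad u_{lj}=(P_{lj}v_{lj})_X.$$
The normal equations give $u_{lj}=-u_{jl}$, and $t_{lj}=0$ implies $P_{lj}v_{lj}=0$. So Lemma 1 applies. Let $D=(T+\beta_{JJ'}^TU,\,U)$. By (a) and the Cauchy–Schwarz inequality,
$$\mathbb E[DD^T1_{J=l,J'=j}]=\frac{P_{lj}v_{lj}v_{lj}^TP_{lj}}{t_{lj}}\preceq P_{lj},$$
with the fraction read as zero if $t_{lj}=0$. Summing over $j$ gives $\mathbb E[DD^T\mid B]\preceq K$.

The vector $\beta_{JJ'}$ is a function of the unordered pair. By (b),
$$\mathbb E\operatorname{Var}(D_Y\mid D_X)\ge\mathbb E\operatorname{Var}(D_Y\mid U,\{J,J'\})=\mathbb ET^2=\frac12\sum_{l,j}\Lambda(P_{lj}+P_{jl}).$$
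By Lemma 4, $V(\gamma)/\gamma$ is at least (7) for every $\gamma>0$. ∎
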